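# Optimal Sequence Obfuscation Against Pattern Matching Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymized data trace can be linked to its owner through a short pattern that no other trace contains. Guan, Takbiri, Goeckel, Houmansadr and Pishro-Nik proposed to overwrite each sample with probability $p$ using symbols of a De Bruijn sequence. They gave a lower bound on the probability $\epsilon$ that any given pattern then appears. We determine the best possible $\epsilon$. Consider traces of length $m$ over $r\to\infty$ symbols, and patterns of fixed length $l$ with gaps at most $h$, where $h=o(m)$ and $hp=o(r)$. The optimum is

$$(1+o(1))\min\{1,\;mp^l h^{l-1}/r^l\}.$$

A data-independent mechanism attains it, and no data-dependent mechanism does better in the worst case. If the mechanism may also choose which $pm$ samples to overwrite, and $h=o(\min\{r,pm\})$, the optimum rises to $(1+o(1))\min\{1,mph^{l-1}/r^l\}$. We attain this value with an explicit construction.

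## I. Introduction

Location histories, browsing records and readings from connected devices are often released under pseudonyms. A pseudonym gives little protection if an adversary knows a few events that its owner produces in a fixed order and close together in time. The adversary need only search the released traces for that pattern.

Guan et al. [1] proposed a privacy-protection mechanism (PPM) against this attack that needs no statistical model of the data. Each sample is overwritten independently with probability $p$, and the new symbols are read from a shortest string containing all $r^l$ patterns. Their main guarantee [1, Theorem 2] says that every pattern then appears with probability at least a quantity $\epsilon_{\rm SL}$, recalled in (3) below. This quantity satisfies

$$\epsilon_{\rm SL}\le \big(1-(1-p)^h\big)^{l-1}\min\Big\{1,\frac{mp+1}{r^l}\Big\}. \tag{1}$$

The guarantee has two limitations. It stays below $(hp)^{l-1}$ however long the trace is. It also credits each overwritten sample with at most one pattern, although gaps allow a sample to take part in many. No converse is given in [1].

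We ask how much privacy a given noise level can buy. The answer depends on the number of $l$-tuples of overwritten positions that meet the gap constraint. Each such tuple spells one pattern, which gives an upper bound. We show that the symbols can be chosen so that almost no tuple is wasted, however irregular the positions are.

Our contributions are as follows.

- We give a simple mechanism whose guarantee is at least $\epsilon_{\rm SL}$ for all parameters, and a converse that covers data-dependent mechanisms (Theorem 1).
- We show that the counting bound is asymptotically attainable on every set of positions that is locally small compared with the alphabet (Theorem 2). This yields our main result, the optimal $\epsilon$ in the model of [1], including its leading constant (Theorem 3).
- We prove that the optimum can be out of reach for all mechanisms that, like the superstring mechanisms of [1], choose their string independently of the positions (Theorem 4).
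- We find the optimum when only the number of changed samples is constrained, using an explicit construction with a non-asymptotic guarantee (Section V).

## II. Related Work

Anonymization and i.i.d. obfuscation are analyzed in [2] against adversaries who match the statistics of a trace. The pattern matching model and the privacy metric used here are from [1]. We know of no later improvement of the bounds in [1], and of no converse for that metric.

The closest combinatorial work concerns $k$-radius sequences, in which every two symbols occur somewhere within distance $k$ [3]. Blackburn [4] found their asymptotically shortest length for fixed $k$, and did the same for unordered $t$-subsets. He concatenated short blocks obtained from the Rödl nibble [5]. Growing $k$ is treated in [6], [7]. Algorithms for subsequences with gap constraints are studied in [8]. Sequences that contain every word as a subsequence of a slightly longer window are constructed in [9], with optimal order of length over a fixed alphabet. The constructions in these works control every position of the sequence. In the model of [1], only a random set of positions can be written.

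Our proof of Theorem 2 follows Blackburn's plan of cutting into blocks and applying a nibble. We also use the standard device of replacing a symbol by a group of symbols, as in covering designs [10]. We measure quasirandomness by subgraph counts, in the spirit of [11]. The additional difficulty is that our blocks have different shapes and unbounded, widely different sizes. We therefore prove a nibble lemma that handles all scales together.

Section V builds on an observation of Cooper and Graham [12, Proposition 6]. A maximal-length linear recurring sequence displays every nonzero word on the translates of an index set, provided certain field elements are linearly independent. We interleave $h$ such sequences so that different gap shapes produce different patterns.

## III. System Model, Definitions, and Metrics

There are $n$ users. Each has a trace $X=(X(1),\dots,X(m))$ over $\mathcal R=\{0,\dots,r-1\}$, where $r\ge2$. We write $[m]=\{1,\dots,m\}$ and assume $2\le l\le m$, $1\le h\le m$ and $0<p\le1$. Unconstrained gaps correspond to $h=m$.

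**Definition 1.** A *chain* is a tuple of times $k_1<\dots<k_l$ with $k_{i+1}-k_i\le h$ for all $i$. A sequence $Z$ *has the pattern* $Q\in\mathcal R^l$ if some chain spells it, that is, $(Z(k_1),\dots,Z(k_l))=Q$.

For $S\subseteq[m]$, let $T(S)$ be the number of chains in $S$. Let $\Delta(S)$ be the largest number of points of $S$ among $h$ consecutive integers. Put $G=m-h(l-1)$. Choosing the first point and then the gaps shows that $T(S)\le|S|h^{l-1}$ and $T([m])\ge Gh^{l-1}$. The central parameter is

$$\lambda=\frac{p^l\,T([m])}{r^l},\qquad\text{so that}\qquad \frac{Gp^lh^{l-1}}{r^l}\le\lambda\le\frac{mp^lh^{l-1}}{r^l}. \tag{2}$$

**Obfuscation Mechanism:** A mechanism is a randomized map from $X$ to $Z\in\mathcal R^m$, applied to each user separately. A *Bernoulli mechanism* draws a *mask* $W\subseteq[m]$ containing each time independently with probability $p$. It sets $Z(k)=X(k)$ outside $W$ and fills $W$ by an arbitrary rule. The data-independent and data-dependent algorithms compared in [1] are of this kind.

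A mechanism is *data-independent* if neither the positions nor the symbols it writes depend on $X$. It can prepare both in advance and then run on live data.

**Anonymization Mechanism:** The obfuscated traces are released in a uniformly random order.

**Adversary Model:** The adversary knows a pattern of a target user and searches the released traces for it. The designer knows neither this pattern nor the law of the data.

**Definition 2.** A mechanism *guarantees $\epsilon$-privacy* if $\mathbb P(Z\text{ has }Q)\ge\epsilon$ for all $X\in\mathcal R^m$ and all $Q\in\mathcal R^l$.

This is the metric of [1], required for all data and all patterns, as in the theorems there. It ensures that on average at least $(n-1)\epsilon$ other users share the target's pattern.

**Definition 3.** Let $\epsilon_B$ be the supremum of the guarantees of Bernoulli mechanisms. Let $\epsilon_H$ be the supremum over all mechanisms that, for every $X$, change at most $pm$ samples in expectation.

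Both suprema include data-dependent mechanisms, and $\epsilon_B\le\epsilon_H$. With $\rho=1-(1-p)^h$ and $G>0$, the bound of [1, Theorem 2] is $\epsilon_B\ge\epsilon_{\rm SL}$, where

$$\epsilon_{\rm SL}=\frac{\rho^{l-1}}{r^l}\sum_{j=0}^{\min\{r^l-1,\lfloor Gp\rfloor\}}\left[1-\exp\left(-\frac{(Gp-j)^2}{2Gp}\right)\right]. \tag{3}$$

## IV. The Optimal Privacy Guarantee for Model-Free PPMs

### A. Constructions

Both constructions in this section are data-independent Bernoulli mechanisms. Both look at the mask before choosing the symbols.

**Rewinding Obfuscation:** Fix a cyclic De Bruijn sequence, whose $r^l$ windows of length $l$ are all the patterns. Place a pointer on it uniformly at random. Split $W$ into maximal runs in which successive points are at most $h$ apart.

On a run of $s\ge l$ points, write the $s$ symbols that start at the pointer, and then advance the pointer by $s-l+1$. Fill shorter runs arbitrarily. The total advance, denoted $T_1(W)$, is the number of chains formed by $l$ successive points of $W$.

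The second construction also uses chains that skip points of the mask. It needs two definitions.

**Definition 4.** A *template* $H$ is a finite set $V(H)$ with a nonempty family of ordered $l$-tuples of distinct vertices, called edges. No two edges may have the same underlying set. We write $|H|$ for the number of edges.

A *piece* of $S$ with template $H$ and *scale* $b$ is a family of disjoint $b$-element subsets of $S$, called groups and indexed by $V(H)$. For every edge, any choice of one point from each of its groups, in order, must be a chain. Scales are always powers of two.

**Definition 5.** Let $A=\{0,\dots,a-1\}$ and let $b$ divide $a$. A *$b$-cell* is a set $\{jb,\dots,jb+b-1\}\subseteq A$ with $j$ an integer. A *$b$-box* is a product of $l$ such cells.

A *placement* of a piece is a map $x:V(H)\to A$. For each edge $e$, it *covers* the $b$-box containing the tuple $x_e\in A^l$. The *weight* of the piece is $|H|(b/a)^l$.

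To realize a placement, write on group $v$ the $b$ symbols of the cell containing $x(v)$. Every covered pattern is then spelled by a chain. Note that a box is a union of boxes of any smaller scale.

**Multiscale Obfuscation:** Cut the mask into pieces whose templates have bounded size. Place the pieces from the largest scale to the smallest, in small batches, each batch using only boxes that are still uncovered. Keep a few of the smallest pieces in reserve to fill the remaining holes. Finally, permute the alphabet at random. The parameters are fixed in the proof of Theorem 2.

### B. Analysis

We start with bounds that hold for every alphabet size.

**Theorem 1.** *For all parameters,*

$$\epsilon_B\le\min\Big\{1,\Big(\frac r{r-1}\Big)^l\lambda\Big\},\qquad \epsilon_H\le\min\Big\{1,\frac{mph^{l-1}}{(r-1)^l}\Big\}. \tag{4}$$

*Rewinding obfuscation guarantees $\epsilon=\mathbb E\min\{1,T_1(W)/r^l\}$, and this is at least $\epsilon_{\rm SL}$ whenever $G>0$.*

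*Proof.* Take $X\equiv0$ and let $S=\{k:Z(k)\ne0\}$. Of the $(r-1)^l$ patterns that avoid $0$, the sequence $Z$ has at most $T(S)$. Hence $\epsilon(r-1)^l\le\mathbb ET(S)$. For a Bernoulli mechanism, $S\subseteq W$ and $\mathbb ET(W)=\lambda r^l$. In the general case, $\mathbb ET(S)\le h^{l-1}\mathbb E|S|\le mph^{l-1}$. This proves (4).

Given $W$, rewinding obfuscation spells $T_1(W)$ successive windows of the De Bruijn sequence, starting at a uniform position. This gives the stated guarantee.

To compare it with (3), continue the Bernoulli process beyond time $m$. Let $I_j$ indicate that its $j$th point is at most $G$ and that the next $l-1$ gaps are at most $h$. Then $\sum_{j=1}^{r^l}I_j\le\min\{r^l,T_1(W)\}$. The gaps are independent, so for $0\le j\le Gp$ the Chernoff bound gives

$$\mathbb EI_{j+1}=\rho^{l-1}\,\mathbb P\big(\mathrm{Bin}(G,p)>j\big)\ge\rho^{l-1}\left[1-\exp\left(-\frac{(Gp-j)^2}{2Gp}\right)\right].$$

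Summing over $j$ completes the proof. ∎

The next three lemmas supply the steps of multiscale obfuscation. The first shows that bounded templates capture almost all chains of any set.

**Lemma 1.** *For every $l$ and $\sigma\in(0,1)$ there is $B$ with the following property. For all $h$, $m$ and $S\subseteq[m]$, there are pairwise disjoint pieces of $S$, with templates $H_i$ on at most $B$ vertices and scales $b_i\le\Delta(S)$, such that*

$$\sum_i|H_i|\,b_i^l\ge(1-\sigma)T(S).$$

*Proof.* Let $K=\lceil2l/\sigma\rceil$ and $B=\lceil28(Kl)^l/\sigma\rceil$. Cut the integers into intervals of length $Kh$, with a uniformly random offset. A chain spans at most $(l-1)h$, so it is cut with probability at most $\sigma/2$. Fix an offset that cuts at most $\sigma T(S)/2$ chains. It suffices to capture a fraction $1-\sigma/2$ of the chains inside each interval.

Consider an interval containing $s$ points of $S$, so $s\le K\Delta(S)$. Ignore it if it contains no chain. If $s\le B$, use scale $1$ and take all its chains as edges.

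If $s>B$, let $b$ be the least power of two with $s/b\le B$. Then $b<2s/B\le\Delta(S)$. Divide the points, in increasing order, into at most $B$ groups $S_1,S_2,\dots$ of size $b$, discarding fewer than $b$ points. Call a pair $i<j$

- *close* if $\max S_j-\min S_i\le h$;
- *mixed* if it is not close but $\min S_j-\max S_i\le h$.

The edges are the increasing $l$-tuples of indices in which successive indices are close.

Two mixed pairs $(i,j)$ and $(i',j')$ cannot satisfy $i<i'<j'<j$, because then $\max S_{j'}-\min S_{i'}<\min S_j-\max S_i\le h$. So each value of $i+j$ belongs to at most one mixed pair, and there are at most $2B$ mixed pairs.

A chain that does not arise from an edge contains a discarded point, or two points of one group, or a point from each group of a mixed pair. The number of such chains is at most

$$bs^{l-1}+3Bb^2s^{l-2}\le14s^l/B.$$

On the other hand, some $h$ consecutive times of the interval contain at least $s/K\ge l$ points of $S$, and any $l$ of these form a chain. The interval therefore has at least $(s/(Kl))^l$ chains. By the choice of $B$, the fraction lost is at most $\sigma/2$. Each edge accounts for exactly $b^l$ chains, and the lemma follows. ∎

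The second lemma places pieces with almost no overlap. The number of different scales is not restricted. By the *density* of a subset of $A^l$ we mean its size divided by $a^l$.

**Lemma 2.** *For all $l$, $B$ and $\gamma>0$ there is $\kappa>0$ with the following property. Consider finitely many pieces of total weight $w$, whose templates have at most $B$ vertices and whose scales divide $a$ and are at most $\kappa a$. These pieces can be placed so as to cover a set of density at least $\min\{1,w\}-\gamma$.*

*Proof.* Suppose not. Then there is a sequence of counterexamples whose largest scale $b_*$ satisfies $b_*/a\to0$. All limits below are along this sequence. Passing to a subsequence, we may assume $\min\{1,w\}\to w_0\ge\gamma$. Fix an integer $J>2/\gamma^2$ and put $\theta=(w_0-\gamma/2)/J$.

Order the pieces by nonincreasing scale. Each has weight at most $(Bb_*/a)^l\to0$. We can therefore take $J$ successive batches from this list, each of weight $\theta+o(1)$.

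For a template $F$ and $U\subseteq A^l$, let $t(F,U)$ be the probability that a uniform map $y:V(F)\to A$ has $y_f\in U$ for every edge $f$. Call a sequence of sets $U$ *$u$-typical* if $t(F,U)\to u^{|F|}$ for every fixed template $F$. In particular, the density of $U$ then tends to $u$.

*Claim.* Let $u>0$. Suppose that $U$ is $u$-typical and is a union of $b$-boxes for every scale $b$ in a given batch. Then the batch can be placed so that the uncovered part $U'$ of $U$ is $u\exp(-\theta/u)$-typical.

*Step 1: Random placement.* Independently for each piece $i$ of the batch, choose $x^i$ uniformly among the placements that send every edge of $H_i$ into $U$. There are finitely many templates on at most $B$ vertices. Hence, for some constant $C$, we eventually have $t(H_i,U)\ge1/C$ for all $i$. So $x^i$ is well defined, and its law is at most $C$ times the uniform law.

*Step 2: The load is nearly uniform on $U$.* For an edge $e$ of $H_i$, put $g_{i,e}(Q)=a^l\,\mathbb P(x^i_e=Q)$. This function depends only on $H_i$, $e$ and $U$. It vanishes outside $U$ and has mean $1$ over uniform $Q\in A^l$.

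Let $H'$ consist of two copies of $H_i$ glued along $e$. It is a template with $2|H_i|-1$ edges, and

$$\mathbb E_Q\,g_{i,e}(Q)^2=\frac{t(H',U)}{t(H_i,U)^2}\to\frac1u.$$

Expanding the square gives $\mathbb E_Q(g_{i,e}-\mathbf 1_U/u)^2\to\frac1u-\frac2u+\frac1u=0$. This holds uniformly in $i$ and $e$, since only finitely many templates occur.

Because $U$ is a union of $b_i$-boxes, $g_{i,e}$ is constant on each $b_i$-box. Thus the box containing $x^i_e$ contains $Q$ with probability exactly $(b_i/a)^lg_{i,e}(Q)$. The expected number of boxes of the batch that contain $Q$ is therefore

$$\Lambda(Q)=\sum_i\sum_e(b_i/a)^lg_{i,e}(Q).$$

The coefficients sum to $\theta+o(1)$, so

$$\mathbb E_Q\big|\Lambda(Q)-(\theta/u)\mathbf 1_U(Q)\big|\to0. \tag{5}$$

*Step 3: Survival of a fixed template.* Fix $F$. Let $y:V(F)\to A$ have its values in distinct $b_*$-cells, as all but a fraction $o(1)$ of maps do. Let $M_i$ count the pairs $(e,f)$, with $e$ an edge of $H_i$ and $f$ an edge of $F$, for which $x^i_e$ and $y_f$ lie in the same $b_i$-box. Then

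$$\sum_i\mathbb EM_i=\sum_f\Lambda(y_f),\qquad \mathbb EM_i=O\big((b_i/a)^l\big).$$

Different tuples $y_f$ lie in different boxes. So if two distinct pairs $(e,f)$ and $(e',f')$ are both counted, then $e\ne e'$. This event prescribes the cells of at least $l+1$ values of $x^i$. By Step 1,

$$0\le\mathbb EM_i-\mathbb P(M_i\ge1)\le\mathbb E\binom{M_i}2=O\big((b_i/a)^{l+1}\big).$$

We have $\sum_i(b_i/a)^l=O(1)$ and $b_*/a\to0$. Independence of the placements now gives, uniformly in $y$,

$$\mathbb P(M_i=0\text{ for all }i)=\exp\Big(-\sum_f\Lambda(y_f)\Big)+o(1).$$

Multiply by the indicator that all $y_f$ lie in $U$, and average over $y$. For uniform $y$, each $y_f$ is uniform on $A^l$. Hence (5) yields

$$\mathbb E\,t(F,U')\to\big(u\exp(-\theta/u)\big)^{|F|}.$$

The same statement for two disjoint copies of $F$ shows that the variance of $t(F,U')$ tends to zero. So $t(F,U')$ converges in probability for each $F$. There are countably many templates, and a diagonal choice of outcomes gives convergence for all of them. This proves the claim.

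*Step 4: Iteration.* Start from $U=A^l$, which is $1$-typical, and apply the claim to the batches in order. Its hypothesis on boxes holds because the scales do not increase. After $j$ batches the uncovered set is $u_j$-typical, where $u_0=1$ and $u_{j+1}=u_j\exp(-\theta/u_j)$.

From $\exp(-z)\ge1-z$ we get $u_j\ge1-j\theta\ge\gamma/2$. From $\exp(-z)\le1-z+z^2/2$ for $z\ge0$ we then get $u_{j+1}\le u_j-\theta+\theta^2/\gamma$. The covered density thus tends to

$$1-u_J\ge J\theta-\frac{J\theta^2}\gamma\ge w_0-\frac\gamma2-\frac1{J\gamma}>w_0-\gamma.$$

This contradicts the choice of the counterexamples. ∎

The third lemma fills holes.

**Lemma 3.** *Let $D\subseteq A^l$ be a union of $b$-boxes of density at most $\gamma$. Consider pieces of scale at most $b$ whose templates have at most $B$ vertices. If their total weight is at least $B^l\gamma$, they can be placed so as to cover $D$.*

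*Proof.* Take the pieces in order of nonincreasing scale. When piece $i$ is reached, the remainder of $D$ is a union of $b_i$-boxes. If it is nonempty, send one edge of $H_i$ into one of these boxes and delete only that box. This is possible because placements need not be injective.

The density of the remainder falls by $(b_i/a)^l$, which is at least $B^{-l}$ times the weight of the piece. Hence the remainder is empty by the end. ∎

We can now fill an arbitrary set of positions almost optimally.

**Theorem 2.** *For every $l\ge2$ and $\delta\in(0,1)$ there is $\eta>0$ with the following property. For all $r,h,m$ and every $S\subseteq[m]$ with $\Delta(S)\le\eta r$, there is a random assignment of symbols of $\mathcal R$ to $S$ such that, for every $Q\in\mathcal R^l$,*

$$\mathbb P(\text{some chain in }S\text{ spells }Q)\ge\min\Big\{1,\;(1-\delta)\frac{T(S)}{r^l}\Big\}.$$

*In particular, if $(1-\delta)T(S)\ge r^l$, a single assignment spells every pattern.*

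*Proof.* Let $\sigma=\delta/6$ and take $B$ from Lemma 1. Let $\gamma=\sigma\delta/B^l$ and take $\kappa$ from Lemma 2. Choose $\eta\le\kappa$ so small that

$$(1+3l\eta)^l\le1+\delta,\qquad(1+\eta)^{-l}\ge1-\sigma,\qquad(B\eta)^l\le\sigma\delta,\qquad l^2\eta\le\gamma.$$

Write $\nu=T(S)/r^l$.

*Case 1: $\nu\le\delta$.* Use i.i.d. uniform symbols. Let $N$ count the chains in $S$ that spell $Q$, so $\mathbb EN=\nu$.

The chains that meet a given chain all lie within $3lh$ consecutive times. At most $\binom lj(3l\Delta(S))^j$ of them have exactly $j$ points outside the given chain. For such a pair, both chains spell $Q$ with probability at most $r^{-l-j}$. Disjoint chains behave independently. Therefore

$$\mathbb EN(N-1)\le\nu^2+\nu\big((1+3l\eta)^l-1\big)\le2\delta\nu,$$

and $\mathbb P(N\ge1)\ge\mathbb EN-\frac12\mathbb EN(N-1)\ge(1-\delta)\nu$.

*Case 2: $\nu>\delta$.* Take the pieces from Lemma 1. Let $a$ be the least multiple of the largest scale with $a\ge r$, so $a\le(1+\eta)r$. We work over $A\supseteq\mathcal R$. At the very end we replace symbols outside $\mathcal R$ by $0$, which destroys no pattern over $\mathcal R$.

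The total weight is at least $(1-\sigma)^2\nu\ge(1-2\sigma)\nu$, and each piece has weight at most $\sigma\delta$. Order the pieces by nonincreasing scale, and reserve a final segment whose weight lies in $[\sigma\delta,2\sigma\delta]$. Let $b$ be the largest scale in this reserve. By Lemma 3, the reserve can cover any union of $b$-boxes of density at most $\gamma$.

The other pieces have total weight $w\ge(1-4\sigma)\nu$. Place them by Lemma 2. If $w\ge1$, the uncovered set is a union of $b$-boxes of density at most $\gamma$. The reserve covers it, so every pattern is spelled.

If $w<1$, let $D$ be the union of the $b$-boxes in which two of the $l$ cells coincide. Its density is at most $l^2b/a\le\gamma$, and it contains every pattern with a repeated symbol. Cover $D$ with the reserve. Among patterns with distinct symbols, the covered fraction is at least

$$w-2\gamma\ge(1-6\sigma)\nu=(1-\delta)\nu.$$

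Now apply a uniformly random permutation of $A$ to the written symbols. Every pattern with a repeated symbol is still spelled. The permutations act transitively on the patterns with distinct symbols, so each of these is spelled with probability at least $(1-\delta)\nu$. ∎

Applying Theorem 2 to the random mask gives the main result.

**Theorem 3.** *Fix $l\ge2$. Let $r\to\infty$, and let $h,m,p$ depend on $r$ in any way such that $hp/r\to0$ or $mp/r\to\infty$. Then*

$$\epsilon_B=(1+o(1))\min\{1,\lambda\},$$

*and data-independent mechanisms attain this value. If $\liminf\lambda>1$, they can be chosen so that $Z$ has all $r^l$ patterns simultaneously with probability $1-o(1)$.*

*Proof.* The upper bound is (4). For the lower bound, first suppose $hp/r\to0$. Fix $\delta\in(0,1)$ and take $\eta$ from Theorem 2.

Call $k\in W$ *crowded* if $|W\cap[k,k+h-1]|>\eta r$. Let $W'$ be the set of uncrowded points of $W$. By considering the first point of $W'$ in any $h$ consecutive times, we see that $\Delta(W')\le\eta r$. Fill $W'$ by Theorem 2 and the rest of $W$ with zeros. Put $Y=T(W)/r^l$ and $Y'=T(W')/r^l$. This mechanism guarantees

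$$\epsilon=(1-\delta)\,\mathbb E\min\{1,Y'\}. \tag{6}$$

We have $\mathbb EY=\lambda$. Given that a chain lies in $W$, Markov's inequality shows that each of its points is crowded with probability at most $(l+hp)/(\eta r)$. Intersecting pairs of chains can be counted as in Case 1 above. These two observations give

$$\mathbb E(Y-Y')\le\frac{l(l+hp)}{\eta r}\lambda=o(\lambda),\qquad \operatorname{Var}Y\le\lambda\Big(\frac{1+3lhp}r\Big)^l=o(\lambda). \tag{7}$$

If $\lambda\le1/2$, use the inequality $\max\{0,z-\frac12\}\le z^2/2$ with $z=Y-\lambda$. It gives

$$\min\{1,Y'\}\ge Y'-\max\{0,Y-1\}\ge Y'-\tfrac12(Y-\lambda)^2.$$

By (7), the right side has mean $(1-o(1))\lambda$. If $\lambda>1/2$, then (7) shows that $Y'/\lambda\to1$ in probability. In both ranges, $\mathbb E\min\{1,Y'\}\ge(1-o(1))\min\{1,\lambda\}$. Since $\delta$ is arbitrary, (6) proves the formula.

If $\liminf\lambda>1$ and $\delta$ is small enough, then $(1-\delta)Y'\ge1$ with probability $1-o(1)$. On this event Theorem 2 supplies all patterns.

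Finally, suppose $mp/r\to\infty$. Put

$$\omega=\min\{(mp/r)^{1/l},\sqrt r\},\qquad h'=\min\{h,\lfloor r/(p\omega)\rfloor\}.$$

Then $\omega\to\infty$ and $h'p/r\to0$. Every chain for $h'$ is a chain for $h$. Let $\lambda'\le\lambda$ be the parameter (2) for $h'$. If $h'=h$, then $\lambda'=\lambda$. Otherwise $h'p\sim r/\omega$ and $h'=o(m)$, so

$$\lambda'\ge(1-o(1))\frac{mp}r\,\omega^{1-l}\ge(1-o(1))\omega.$$

The case already proved, applied with $h'$, gives both conclusions. ∎

Up to passing to subsequences, the hypothesis excludes only the window in which $hp$ and $mp$ are both of order $r$. The formula can fail there. For $l=2$, $p=1$ and $h=m=\lceil3r/2\rceil$, we have $\lambda\to9/8$. But $Z$ has at most $m/2$ of the $r$ constant patterns, so $\epsilon_B\le3/4+o(1)$.

Assume $h=o(m)$ in Theorem 3. By (1) and (2), the ratio $\epsilon_B/\epsilon_{\rm SL}$ tends to infinity in each of two regimes:

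- $hp\to0$ and $mp/r^l\to\infty$;
- $hp\to\infty$ and $mp/r^l\to0$.

The theorem also determines the noise needed for a prescribed level of privacy.

**Corollary 1.** *Fix $l$ and $h$, and let $r,m\to\infty$. Let the target $\epsilon>0$, which may tend to zero, be bounded away from $1$. Suppose that*

$$p^*=\Big(\frac{\epsilon r^l}{mh^{l-1}}\Big)^{1/l}\to0.$$

*Then the least noise level at which a Bernoulli mechanism guarantees $\epsilon$-privacy is $(1+o(1))p^*$.*

*Proof.* At $p=cp^*$ with $c$ fixed, (2) gives $\lambda\sim c^l\epsilon$. For $c>1$, apply Theorem 3. For $c<1$, the bound (4) rules out every $p\le cp^*$. ∎

For comparison, [1, Theorem 3] obtains $\epsilon$ of order $n^{\beta-1}$ at noise level $b_n=n^{\theta-(1-\beta)/(l-1)}$, where $\theta>0$, in the range $mb_n\le r^l\le mb_nn^{\theta(l-1)}$. For $r\to\infty$, Corollary 1 shows that $b_n$ has the optimal order only at the top of this range. At the bottom it is too large by a factor of order $n^{\theta(1-1/l)}$.

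We close this section by showing that it can be necessary to look at the mask. Call a Bernoulli mechanism *mask-blind* if it writes $s_j$ at the $j$th point of $W$, where the random string $s$ is independent of $W$ and does not depend on $X$. The two superstring mechanisms of [1] and i.i.d. obfuscation are mask-blind.

**Theorem 4.** *Let $p<1$. If a mask-blind mechanism guarantees $\epsilon$-privacy, then*

$$\epsilon\le1-\exp\left(-\Big(\frac r{r-1}\Big)^l\frac\lambda{1-\rho^{l-1}}\right).$$

*Proof.* Take $X\equiv0$. For $\mathbf j=(j_1<\dots<j_l)$ in $[m]$, let $\mathcal A_{\mathbf j}$ be the event that the points of $W$ with these ranks exist and form a chain. This is a decreasing event in the independent geometric gaps of the Bernoulli process. Moreover, $\mathbb P(\mathcal A_{\mathbf j})\le\rho^{l-1}$ and $\sum_{\mathbf j}\mathbb P(\mathcal A_{\mathbf j})=\lambda r^l$.

Harris's inequality [13] states that increasing events in independent variables are positively correlated. Apply it to the complements of the $\mathcal A_{\mathbf j}$, and use $1-z\ge\exp(-z/(1-z))$ for $0\le z<1$. For every pattern $Q$ avoiding $0$, we get

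$$\mathbb P(Z\text{ lacks }Q\mid s)\ge\prod_{\mathbf j:\,s_{\mathbf j}=Q}\big(1-\mathbb P(\mathcal A_{\mathbf j})\big)\ge\exp\Big(-\frac1{1-\rho^{l-1}}\sum_{\mathbf j:\,s_{\mathbf j}=Q}\mathbb P(\mathcal A_{\mathbf j})\Big).$$

Average over the $(r-1)^l$ such patterns using Jensen's inequality, and then average over $s$. ∎

For example, fix $l$ and let $r\to\infty$, $hp\to0$ and $\lambda\to1$. The guarantee $\epsilon_{\rm SL}$ tends to $0$. No choice of superstring in the scheme of [1] can guarantee more than $1-1/e+o(1)$. Multiscale obfuscation guarantees $1-o(1)$ with the same mask.

## V. Obfuscation with Freely Chosen Positions

We now constrain only the number of changed samples. The converse (4) allows the mechanism to read the entire trace. We match it with an explicit mechanism that reads none of it.

**Interleaved Obfuscation:** Let $q>l$ be a prime power with $hq\ge r$. Identify $\mathcal R$ with a subset of $\{0,\dots,h-1\}\times\mathbb F_q$. Symbols outside this subset are replaced by $0$ when written. Let $\alpha$ be a primitive element of $\mathbb F_{q^l}$, and let $\operatorname{Tr}$ be the trace map to $\mathbb F_q$.

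Choose $\beta_0,\dots,\beta_{h-1}\in\mathbb F_{q^l}$, $\xi\in\mathbb F_q$ and $t_0\in\mathbb Z_{q^l-1}$ independently and uniformly. Define

$$s(ht+c)=\big(c,\ \operatorname{Tr}(\alpha^{t+t_0}\beta_c)+\xi\big),\qquad t\ge0,\quad0\le c<h.$$

The *burst version* writes the first $\lfloor pm\rfloor$ symbols of $s$ on consecutive samples, anywhere in the trace. The *Bernoulli version* writes $s(k-1)$ at each time $k\in W$.

**Theorem 5.** *Put $\mu(L)=\max\{0,\lfloor L/h\rfloor-l+1\}/(q^l-1)$. The burst and Bernoulli versions guarantee, respectively,*

$$\epsilon=\Big(1-\frac{l+1}q\Big)\min\{1,\mu(pm)\}\qquad\text{and}\qquad\epsilon=\Big(1-\frac{l+1}q\Big)\Big(1-\exp\big(-p^l\mu(m)\big)\Big).$$

*Proof.* Let $Q=((c_1,v_1),\dots,(c_l,v_l))$. Set $t_1=0$. Set $t_{i+1}=t_i$ if $c_{i+1}>c_i$, and $t_{i+1}=t_i+1$ otherwise. The indices $k_i=ht_i+c_i$ have successive gaps in $[1,h]$, and $0\le t_i\le l-1$.

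We first show that the elements $\gamma_i=\alpha^{t_i}\beta_{c_i}$ are linearly independent over $\mathbb F_q$ with probability at least $1-l/q$. We use Moore's criterion [14, Lemma 3.51]: elements $x_1,\dots,x_d$ of $\mathbb F_{q^l}$ are independent over $\mathbb F_q$ if and only if $\det(x_i^{q^j})_{1\le i\le d,\,0\le j<d}\ne0$.

Write $\beta_c=\sum_{k=0}^{l-1}z_{c,k}\alpha^k$ with $z_{c,k}\in\mathbb F_q$. Then $\beta_c^{q^j}$ equals $y_{c,j}=\sum_kz_{c,k}\alpha^{kq^j}$. The Moore determinant of the $\gamma_i$ is thus the value of

$$P=\det\big(\alpha^{t_iq^j}y_{c_i,j}\big)_{1\le i\le l,\,0\le j<l},$$

a polynomial of degree at most $l$ in the variables $z$, with coefficients in $\mathbb F_{q^l}$. The conjugates of $\alpha$ are distinct, so the change of variables from $z$ to $y$ is invertible by Vandermonde's formula. We may therefore check that $P\ne0$ by treating the $y_{c,j}$ as indeterminates.

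Partition $\{0,\dots,l-1\}$ into intervals $J_c$ with $|J_c|=|\{i:c_i=c\}|$. The coefficient of $\prod_c\prod_{j\in J_c}y_{c,j}$ in $P$ is

$$\pm\prod_{c:\,J_c\ne\emptyset}\det\big(\alpha^{t_iq^j}\big)_{i:\,c_i=c,\ j\in J_c}.$$

For fixed $c$, the exponents $t_i$ are distinct and lie in $[0,l-1]$, so the elements $\alpha^{t_i}$ are independent. The factor for $c$ is their Moore determinant raised to the power $q^{\min J_c}$, and is nonzero. Hence $P\ne0$.

By the Schwartz–Zippel lemma [15], a nonzero polynomial of degree at most $l$ vanishes with probability at most $l/q$ when its variables are independent and uniform on a set of $q$ field elements. This proves the assertion about the $\gamma_i$.

So with probability at least $1-(l+1)/q$, the $\gamma_i$ are independent and $\xi\ne v_1$. Fix such $\beta_0,\dots,\beta_{h-1}$ and $\xi$. The map $\zeta\mapsto(\operatorname{Tr}(\zeta\gamma_i))_i$ is then a linear bijection onto $\mathbb F_q^l$. Hence some $\zeta\ne0$ satisfies $\operatorname{Tr}(\zeta\gamma_i)=v_i-\xi$ for all $i$. The indices $k_i+ht$ spell $Q$ whenever $\alpha^{t+t_0}=\zeta$. This condition places $t$ in a uniformly random residue class modulo $q^l-1$.

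These indices lie among the first $L$ symbols of $s$ if $0\le t\le\lfloor L/h\rfloor-l$. The number $N$ of such $t$ in the residue class has mean $\mu=\mu(L)$ and takes only the values $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$. Thus $\mathbb P(N\ge1)=\min\{1,\mu\}$, which gives the first bound.

For the second bound, take $L=m$. The $N$ occurrences are disjoint because $q^l-1\ge l$. Each lies in the mask with probability $p^l$, so all of them are missed with probability

$$\mathbb E(1-p^l)^N=(1-p^l)^{\lfloor\mu\rfloor}\big(1-(\mu-\lfloor\mu\rfloor)p^l\big)\le\exp(-p^l\mu).\qquad∎$$

In the following consequence, the pattern length is allowed to grow.

**Corollary 2.** *Suppose that $r/h\to\infty$, $l=o((r/h)^{0.475})$ and $lh=o(pm)$. Then*

$$\epsilon_H=(1+o(1))\min\Big\{1,\frac{mph^{l-1}}{r^l}\Big\}.$$

*The burst version attains this value and never changes more than $pm$ samples.*

*Proof.* Baker, Harman and Pintz [16] proved that $[x-x^{0.525},x]$ contains a prime for all large $x$. So the least prime $q\ge r/h$ satisfies $q=(r/h)(1+O((r/h)^{-0.475}))$. It follows that $q^l\sim(r/h)^l$ and $l/q\to0$. Hence $\mu(pm)\sim mph^{l-1}/r^l$, and Theorem 5 gives the lower bound. Since $(r-1)^l\sim r^l$, the upper bound follows from (4). ∎

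Suppose that Theorem 3 and Corollary 2 both apply and that $mph^{l-1}\le r^l$. Then choosing the positions improves privacy by a factor asymptotic to $p^{-(l-1)}$ at the same distortion budget.

## VI. Complexity Analysis

Given the De Bruijn sequence, rewinding obfuscation takes $O(m)$ time and $O(r^l)$ space, as does the shortest-superstring mechanism of [1]. Given the field and $\alpha$, interleaved obfuscation stores $O(h)$ field elements. It uses at most two field multiplications and one trace per symbol of $s$.

Multiscale obfuscation serves to identify the optimum. The proof of Lemma 2 gives no explicit value of $\eta$, and we do not claim that this mechanism is practical for moderate $r$.

## VII. Numerical Results

Table I evaluates the closed-form bounds for $r=1000$, $h=10$ and $q=101$. The entries for $\epsilon_{\rm SL}$ come from (1). Each interval runs from the guarantee in Theorem 5 to the converse (4), with endpoints rounded outward. No simulation is involved.

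**Table I.** The guarantee of [1] and the ranges containing the two optima.

| $l$ | $m$ | $p$ | $\epsilon_{\rm SL}$ is at most | $\epsilon_B$ | $\epsilon_H$ |
|---|---|---|---|---|---|
| 2 | $10^6$ | 5% | 2.01% | 2.34% to 2.51% | 47.5% to 50.2% |
| 2 | $10^6$ | 10% | 6.52% | 9.06% to 10.03% | 95.1% to 100% |
| 3 | $10^8$ | 10% | 0.43% | 0.92% to 1.01% | 93.2% to 100% |

In each row, the explicit mechanisms achieve more than nine tenths of the corresponding optimum.

## VIII. Conclusion

For fixed pattern length and large alphabets, the best model-free guarantee with independently overwritten samples is $(1+o(1))\min\{1,\lambda\}$, outside the window where $hp$ and $mp$ are both of order $r$. Attaining it requires no knowledge of the data, but it can require knowledge of the mask. With freely chosen positions, the factor $p^l$ in $\lambda$ improves to $p$ under the conditions of Corollary 2.

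The exact optimum in the excluded window remains open, as does the optimum for bounded alphabets. Our results concern the pattern matching metric of [1]. An adversary who can recognize overwritten samples, which may be easier when they form a burst, calls for a different metric.
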